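# A Symmetrization Theory for Ranking Functions with Bounded Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable ranking functions can be written as sums of products in which every competing document is scored by the same pairwise factor. It is easier to design a sum of products whose factors depend on position, and then average it over all orders of the list. Writing this average exactly in the exchangeable form can take exponentially many terms. We show that the exponential cost disappears when the factors are bounded and a small additive error is allowed. Our main result approximates the normalized permanent of an $n\times n$ matrix with entries in $[-1,1]$, uniformly within $\varepsilon$, by $(n/\varepsilon)^{O(1)}$ products, each of which applies one bounded function to every row. Consequently, if a position-dependent sum of bounded real products realizes an exchangeable ranking with a margin, then an exchangeable sum realizes exactly the same ranking. Its size is polynomial in the original size, the coefficient sum, the list length and the inverse margin. For nonnegative factors the coefficient sum of the approximation can be made independent of $n$, and for signed factors it cannot. For bounded complex factors we obtain a quasi-polynomial bound.

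## 1 Introduction

A ranking function assigns a score to each document in a list, and the list is sorted by these scores. It is *listwise* if the score of a document may depend on its competitors, as in ranking for diversity. It is *exchangeable* if reordering the input only reorders the scores. Pareek and Ravikumar [1] showed that, over a finite feature space, every exchangeable ranking function on lists of $m$ documents has the form

$$f_i(\mathbf x)=\sum_t c_t\prod_{j\ne i}g_t(\mathbf x_i,\mathbf x_j).\tag{1}$$

They proposed this form as a template for listwise rankers, and left its number of terms to future research.

The form (1) is restrictive because each term must treat all competitors alike. Models without this restriction are easy to build. A tree ensemble on the concatenated features of a list, for example, has the form

$$F_i(\mathbf x)=\sum_t c_{it}\prod_{j\ne i}g_{itj}(\mathbf x_i,\mathbf x_j).\tag{2}$$

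Any such model becomes exchangeable when averaged over the $m!$ orders of its input, a device used in Janossy pooling [2] and groupwise scoring [3]. A basic question about (1) is therefore whether it loses anything. Can a small model of the form (2) express an exchangeable ranking that needs a huge model of the form (1)?

The classical conversion is polarization, which replaces each product by $2^{m-2}$ symmetric ones. Exponentially many terms are unavoidable if the average is to be reproduced exactly. A ranking, however, is unchanged by any perturbation smaller than half the gaps between its scores. The relevant notion is thus uniform additive approximation.

Our main contribution is that, in this sense, **the price of exchangeability is polynomial for bounded real factors.** Suppose the factors in (2) lie in $[-1,1]$ and $\sum_t|c_{it}|\le W$ for every $i$. Then the average of $F$ over all orders is within $\varepsilon$, on every list, of a function of the form (1) whose number of terms is larger by a factor of at most

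$$(mW/\varepsilon)^{O(1)}.$$

The feature space is arbitrary, and a term may involve all $m$ documents in different ways.

The closest earlier results treat different settings. Banach [4] showed that polarization costs nothing in norm on Hilbert spaces, whereas we work in the supremum norm. Bobkov [5] and Roos [6] approximate permanents of bounded matrices that are far from square. Abrahamsen and Lin [7] approximate antisymmetrized shallow networks by sums of determinants, whereas symmetrization produces permanents. To our knowledge, no subexponential bound was known for our problem. Appendix A gives details and credits the techniques we borrow.

We first treat nonnegative factors, the setting of De Finetti's theorem. We then treat signed factors, where a large permanent forces the rows to lie near a common unknown row up to sign, and the work is to exploit this without identifying that row. Finally we treat complex factors, where we obtain only a quasi-polynomial bound.

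## 2 Problem Setup

A list is $\mathbf x=(\mathbf x_1,\dots,\mathbf x_m)\in\mathcal X^m$, where $\mathcal X$ is any set and $m\ge3$. We put $n=m-1$. The letter $I$ denotes $[0,1]$, $[-1,1]$ or the closed unit disc $\mathbb D$. Logarithms are natural, and all implied constants are absolute.

**Definition 2.1 (Product scorer)** *A product scorer over $I$ is a function of the form (2) whose factors take values in $I$. Its size is the number of terms per coordinate, and its weight is $\max_i\sum_t|c_{it}|$. It is in exchangeable form if it has the form (1).*

We keep the coefficients explicit because a negative one cannot be absorbed into a real factor when $n$ is even.

**Definition 2.2 (Shuffle average)** *The shuffle average of $F$ is $\bar F_i(\mathbf x)=\mathbb E_\sigma F_{\sigma^{-1}(i)}(\mathbf x_{\sigma(1)},\dots,\mathbf x_{\sigma(m)})$, where $\sigma$ is a uniform permutation.*

If $F$ is already exchangeable, then $\bar F=F$. For an $n\times n$ matrix $A$ with rows $a_1,\dots,a_n$, the *normalized permanent* is

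$$\mathrm p(A)=\frac{\operatorname{per}A}{n!}=\mathbb E_\pi\prod_{j}a_{j\pi(j)}.$$

## 3 Symmetrization theory

For a sufficiently large absolute constant $C$, define

$$\Gamma_{[0,1]}(n,\varepsilon)=\varepsilon^{-C},\qquad \Gamma_{[-1,1]}(n,\varepsilon)=(n/\varepsilon)^{C},\qquad \Gamma_{\mathbb D}(n,\varepsilon)=(n/\varepsilon)^{C\log^2n}.$$

**Theorem 3.1 (Approximate polarization)** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $\Gamma=\Gamma_I(n,\varepsilon)$. There are at most $n^2\Gamma$ continuous functions $\gamma_t:I^n\to I$, and coefficients with $\sum_t|c_t|\le\Gamma$, such that*

$$\Big|\mathrm p(A)-\sum_tc_t\prod_{j=1}^n\gamma_t(a_j)\Big|\le\varepsilon\qquad\text{for all }A\in I^{n\times n}.\tag{3}$$

*The coefficients are real when $I$ is real.*

**Theorem 3.2 (Symmetrization of ranking functions)** *Let $F$ be a product scorer over $I$ of size $T$ and weight at most $W$, where $W\ge1$. Let $0<\varepsilon\le1/2$ and $\Gamma=\Gamma_I(m-1,\varepsilon/W)$. There is a product scorer $f$ over $I$ in exchangeable form, of size at most $m^3T\Gamma$ and weight at most $W\Gamma$, with $|f_i(\mathbf x)-\bar F_i(\mathbf x)|\le\varepsilon$ for all $i$ and $\mathbf x$.*

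**Proof** Condition on the position $p$ that document $i$ receives in the shuffle. The other documents fill the other positions uniformly, so

$$\bar F_i(\mathbf x)=\frac1m\sum_{p,t}c_{pt}\;\mathrm p\big([g_{ptk}(\mathbf x_i,\mathbf x_j)]_{j\ne i,\,k\ne p}\big).$$

Row $j$ of each matrix depends only on $(\mathbf x_i,\mathbf x_j)$. Apply Theorem 3.1 to each permanent with accuracy $\varepsilon/W$. ∎

The next result, proved in Appendix E, shows which features of Theorem 3.1 are necessary.

**Proposition 3.3 (Lower bounds)** *Consider expansions satisfying (3), with arbitrary functions $\gamma_t:I^n\to I$.*

1. *If $\varepsilon=0$, at least $\binom n{\lfloor n/2\rfloor}$ terms are needed.*
2. *If $I=[-1,1]$, $\varepsilon=1/20$ and $n=2^{S+2}$ with $S\ge1$ an integer, then $\sum_t|c_t|\ge S/25$.*
3. *There is $c>0$ such that, for real $I$, all small $\varepsilon$, and all even $n$ large enough in terms of $\varepsilon$, we have $\sum_t|c_t|\ge\varepsilon^{-c}$.*

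The rest of this section proves Theorem 3.1.

### 3.1 Weights and Statistics

According to $I$, let $\Omega$ be $\{0,1\}$, $\{-1,1\}$, or the $q$-th roots of unity with $q=\lceil\sqrt{20n/\varepsilon}\,\rceil$. We work with matrices $A\in\Omega^{n\times n}$, and allow functions to depend also on a *reference row* $y\in\Omega^n$.

**Definition 3.4 (Weight)** *The weight $\|F\|$ of a function $F(y;A)$ is the least $\sum_t|c_t|$ over all expansions $F=\sum_tc_t\,\psi_t(y)\prod_j\gamma_t(a_j)$ in which $\psi_t$ and $\gamma_t$ take values in $I$.*

Weight is a submultiplicative norm that dominates the supremum norm, and $\|\mathbb EF\|\le\mathbb E\|F\|$ for random $F$. We allow complex coefficients and take real parts at the end when $I$ is real. Rows may also carry i.i.d. private labels $\omega_j$. Averaging over these does not increase the weight, because $\mathbb E\prod_j\gamma(a_j,\omega_j)=\prod_j\mathbb E\gamma(a_j,\omega_j)$.

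It suffices to find $G(A)$ with

$$|G-\mathrm p|\le\varepsilon/4\ \text{ on }\Omega^{n\times n},\qquad\|G\|\le\Gamma_I(n,\varepsilon),\tag{4}$$

since $C$ may then be enlarged. Indeed, sample terms of $G$ in proportion to $|c_t|$. By Hoeffding's inequality and a union bound over $\Omega^{n\times n}$, some $O(\|G\|^2n^2\log|\Omega|/\varepsilon^2)$ terms approximate $G$ within $\varepsilon/2$.

To pass to $I$, round the entries independently and without bias to $\Omega$, with probabilities continuous in the entries. This preserves $\mathrm p$ in expectation and keeps products in product form. For $I=\mathbb D$, first multiply $A$ by $\cos(\pi/q)$, which moves its entries into the convex hull of $\Omega$ and changes $\mathrm p$ by at most $\varepsilon/4$.

A *statistic* is a sum $Y=\sum_j\phi(a_j,\omega_j)$ with $\phi\ge0$. It is an *$r$-bit statistic* if $\phi$ may also depend on $r$ bits computed from $y$. Summing over the values of these bits gives $\|e^{-Y}\|\le2^r$.

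**Lemma 3.5 (Truncation)** *Let $F=\sum_{\nu\in\mathbb N^d}F_\nu$, where $\|F_\nu\|\le e^{O(d+|\nu|)}$ and $|F_\nu|\le Me^{O(d)-c|\nu|}$ pointwise, for a function $M$ and an absolute $c>0$. For every $K\ge d\ge1$, a partial sum $P$ satisfies $\|P\|\le e^{O(K)}$ and $|P-F|\le Me^{-K}$.*

**Proof** Keep the indices with $|\nu|\le N$. There are at most $2^{d+N}$ of them. The remaining terms sum to at most $Me^{O(d)}e^{-cN/2}(1-e^{-c/2})^{-d}$. Take $N=O(K)$. ∎

**Lemma 3.6 (Products of statistics)** *Let $Y_1,\dots,Y_d$ be $4$-bit statistics and $K\ge d$. There is $P$ with $\|P\|\le e^{O(K)}$ and $|P-\prod_iY_i|\le e^{-K}\prod_i(1+Y_i^2)$.*

**Proof** Put $p_0(Y)=1-e^{-Y}$ and $p_\nu(Y)=2^{\nu-1}(1-e^{-Y/2^\nu})^2$ for $\nu\ge1$. The sum of $p_0,\dots,p_N$ telescopes to $2^N(1-e^{-Y/2^N})$, so $\sum_\nu p_\nu(Y)=Y$. Also $\|p_\nu(Y)\|\le2^{\nu+5}$ and $0\le p_\nu(Y)\le2^{-\nu}(1+Y^2)$. Expand the product and apply Lemma 3.5. ∎

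**Lemma 3.7 (Cutoff for a statistic)** *Let $\Lambda$ be a statistic, $K>0$ and $N\in\mathbb N$. There is $\chi\in[0,1]$ with $\|\chi\|\le3^N$ such that $\chi\ge1-e^{-N/8}$ if $\Lambda\le K$, and $\chi\le e^{-N/8}$ if $\Lambda\ge8K$.*

**Proof** Take $\chi=\Pr[\mathrm{Bin}(N,e^{-\Lambda/4K})\ge N/2]$ and use Hoeffding's inequality. ∎

We use the inequality of Carlen, Lieb and Loss [8]: for every complex matrix,

$$|\mathrm p(A)|\le\prod_j\Big(\frac1n\sum_k|a_{jk}|^2\Big)^{1/2}.\tag{5}$$

For a matrix $u$, let $M_d(u)$ be the sum of the products of $d$ entries in distinct rows and columns, divided by $(n)_d=n(n-1)\cdots(n-d+1)$. With $\mathbf 1$ the all-ones matrix, $\mathrm p(\mathbf 1-zu)=\sum_{d=0}^n(-z)^dM_d(u)$. Sums over $d$ always stop at $n$.

**Lemma 3.8 (Matching expansion)** *Suppose $|1-u_{jk}|\le1$ for all $j,k$, and $\frac1n\sum_j|\sum_ku_{jk}|\le K$ with $K\ge1$. Then $|M_d(u)|\le2^{-d}e^{6K}$. Hence $\sum_{d\le12K}(-1)^dM_d(u)$ is within $e^{-K}$ of $\mathrm p(\mathbf 1-u)$.*

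**Proof** We have $|u_{jk}|^2\le2\operatorname{Re}u_{jk}$. For $|z|=2$ this gives $\sum_k|1-zu_{jk}|^2\le n+12|\sum_ku_{jk}|$. By (5), $|\mathrm p(\mathbf 1-zu)|\le e^{6K}$. Now use Cauchy's estimate. ∎

### 3.2 The Nonnegative Case: Color Coding

Let $E$ be a $0/1$ matrix. We regard its rows as sets $E_j\subseteq[n]$ and write $\lambda=\frac1n\sum_j|E_j|$.

For $1\le d\le n$, color every row and every column independently and uniformly with $d$ colors. Row colors are private labels. Let $\mathcal R_i$ and $\mathcal C_i$ be the row and column classes of color $i$, and put

$$V_i=\frac dn\sum_{j\in\mathcal R_i}|E_j\cap\mathcal C_i|.$$

An ordered $d$-tuple of entries receives colors $1,\dots,d$ with probability $d^{-2d}$ if its rows and columns are distinct, and with probability zero otherwise. Therefore

$$M_d(E)=\eta_d\,\mathbb E\prod_{i=1}^dV_i,\qquad\eta_d=\frac{d^d}{d!}\cdot\frac{n^d}{(n)_d}\le e^{2d}.\tag{6}$$

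The color indicators are negatively associated [9]. So nonnegative increasing functions $h_i$ satisfy

$$\mathbb E\prod_ih_i(\mathcal R_i,\mathcal C_i)\le\prod_i\mathbb E\,h_i(\mathcal R_i,\mathcal C_i).\tag{7}$$

**Proof of (4) for $I=[0,1]$** Put $E=\mathbf 1-A$ and $L=\log(8/\varepsilon)$. Then $\lambda$ is a statistic, and so is each $V_i$ once the columns are colored. Counting pairs of entries according to whether they share a row or column gives

$$\mathbb EV_i^2\le(\lambda/d)^2+2\lambda/d+\lambda/n.$$

By (7), $\mathbb E\prod_i(1+V_i^2)\le e^{3\lambda}$. Apply Lemma 3.6 inside (6) for each $d=O(L)$, and sum using Lemma 3.8. We obtain $P$ with $\|P\|\le e^{O(L)}$ and $|P-\mathrm p|\le e^{-L}$ whenever $\lambda\le16L$.

Take $\chi$ from Lemma 3.7 with $\Lambda=\lambda$ and $K=2L$, choosing $N=O(L)$ so that $e^{-N/8}(\|P\|+1)\le e^{-L}$. By (5), $\mathrm p(A)\le e^{-\lambda/2}$. In each of the ranges $\lambda\le2L$, $2L<\lambda\le16L$ and $\lambda>16L$, it follows that $|\chi P-\mathrm p|\le2e^{-L}$. Take $G=\chi P$. ∎

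### 3.3 The Signed Case

With signed entries, the permanent can be large far from the all-ones matrix. Our first step, which also applies to complex entries, lets us assume that a row close to the others is available as $y$.

#### 3.3.1 Reduction via a Reference Row

For rows with unimodular entries, put

$$\Delta(a,b)=n-|\langle a,b\rangle|,\qquad\bar\Delta(y;A)=\frac1n\sum_j\Delta(a_j,y).$$

Since $2\Delta(a,b)=\min_{|\alpha|=1}\|a-\alpha b\|_2^2$, the function $\sqrt\Delta$ satisfies the triangle inequality.

Roos [10, Theorem 1.1] proved that a matrix with unimodular entries satisfies

$$|\mathrm p(A)|\le\Big(\operatorname*{avg}_{j\ne j',\,k\ne k'}\tfrac12\big(1+\operatorname{Re}a_{jk}\bar a_{j'k}\bar a_{jk'}a_{j'k'}\big)\Big)^{\lfloor n/2\rfloor/2}.$$

For fixed $j,j'$, the average of the real part is $(|\langle a_j,a_{j'}\rangle|^2-n)/(n^2-n)\le1-\Delta(a_j,a_{j'})/n$. Hence

$$|\mathrm p(A)|\le\exp\Big(-\tfrac1{12}\operatorname*{avg}_{j\ne j'}\Delta(a_j,a_{j'})\Big).\tag{8}$$

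**Proposition 3.9 (Removing the reference row)** *There is an absolute constant $C_1$ with the following property. Let $I$ be $[-1,1]$ or $\mathbb D$, and let $L\ge2\log n$. Suppose that $F(y;A)$ and $\xi(y;A)\in[0,1]$ satisfy*

$$|F-\xi\,\mathrm p(A)|\le e^{-L}\ \text{ everywhere},\qquad\xi\ge1-e^{-L}\ \text{ whenever }\bar\Delta(y;A)\le C_1L.$$

*Then there is $G(A)$ with $|G-\mathrm p|\le4e^{-L}$ and $\|G\|\le(e^L+\|F\|)^{O(1)}$.*

**Proof** Put $K=12\cdot10^7L$ and $C_1=3K/L$. If $n\le3K$, any fixed $y$ will do. Otherwise let $\tau=\lfloor n/K\rfloor$, and map a row $a$ to the unit vector $(aa^*/n)^{\otimes\tau}$ in a real Euclidean space. Let $\beta(a)$ be the side of a random hyperplane on which this vector lies. As in [11],

$$\rho(a,b):=\Pr[\beta(a)\ne\beta(b)]=\pi^{-1}\arccos\big((1-\Delta(a,b)/n)^{2\tau}\big).$$

This is a pseudometric. It is at most $0.01$ when $\Delta\le10^{-5}K$, and at least $0.37$ when $\Delta\ge K$.

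*Selecting $y$.* Let $N=\lceil100L\rceil$. Draw independent hyperplanes $\beta_l$ and uniform row indices $J_l$ for $l\le N$, and record $b_l=\beta_l(a_{J_l})$. Call a row $a$ *typical* if $\beta_l(a)\ne b_l$ for at most $N/5$ indices $l$. Draw $N$ further uniform rows, and let $y$ be the first typical one, if there is one.

Suppose $|\mathrm p(A)|>e^{-L}$. By (8), some row $y^*$ has $\bar\Delta(y^*;A)\le12L$. Call a row $a$ *close* if $\Delta(a,y^*)\le10^{-5}K$, and *far* if $\Delta(a,y^*)\ge K$. By Markov's inequality, at least 99% of the rows are close, so $\operatorname{avg}_j\rho(y^*,a_j)\le0.02$. Thus $\operatorname{avg}_j\rho(a,a_j)$ is at most $0.03$ for close $a$, and at least $0.35$ for far $a$.

Except with probability $ne^{-0.045N}+100^{-N}\le e^{-L}$, every close row is typical, no far row is typical, and $y$ is found. In that case $\bar\Delta(y;A)\le24L+2K\le C_1L$.

Let $G_0(A)=\mathbb E[F(y;A)]$, counting zero when no $y$ is found. Treating the cases $|\mathrm p|\le e^{-L}$ and $|\mathrm p|>e^{-L}$ separately gives $|G_0-\mathrm p|\le3e^{-L}$.

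*Bounding the weight.* Expand $F$ as in Definition 3.4. Given the hyperplanes, let $\theta_b$ be the indicator of typicality for the record $b$. Each factor $\psi(y)$ has conditional expectation

$$\sum_{b\in\{0,1\}^N}\ \sum_{s=0}^{N-1}\ \prod_{l\le N}\Big(\operatorname*{avg}_j\mathbb 1[\beta_l(a_j)=b_l]\Big)\Big(\operatorname*{avg}_j(1-\theta_b(a_j))\Big)^s\operatorname*{avg}_j\big(\theta_b(a_j)\psi(a_j)\big).$$

Split $\psi$ into at most four $[0,1]$-valued parts. The expression becomes a combination of $e^{O(L)}$ products, each of at most $2N$ statistics bounded by $1$. Lemma 3.6 approximates it within $e^{-L}/(1+\|F\|)$, with weight $(e^L+\|F\|)^{O(1)}$. Substituting these approximations into $G_0$ gives $G$. ∎

#### 3.3.2 Argument via Hashing

Now let $\Omega=\{-1,1\}$, and put

$$E_j=\{k:a_{jk}\ne y_k\},\qquad\Phi=\mathrm p(\mathbf 1-2E),\qquad\text{so that}\quad\mathrm p(A)=\Phi\prod_ky_k.$$

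The quantities $\lambda$ and $V_i$ of Section 3.2 are no longer statistics, since they depend on all $n$ bits of $y$. We access them through hashes that use four bits at a time.

A *hash of rate $t$* consists of four independent sets $H_1,\dots,H_4\subseteq[n]$, each containing every column independently with probability $1-e^{-t}$, together with independent uniform subsets $H_l'\subseteq H_l$. A set $D$ is *hit* if it meets every $H_l$. It is *flagged* if $|D\cap H'_l|$ is odd for every $l$. We use three facts.

- $D$ is hit with probability $(1-e^{-t|D|})^4$.
- A flagged set is hit. Given the sets $H_l$, a hit set is flagged with probability $1/16$.
- For a fixed $\mathcal C\subseteq[n]$, whether $E_j\cap\mathcal C$ is flagged depends only on $a_j$ and the four bits $\prod_{k\in H'_l\cap\mathcal C}y_k$.

The following two lemmas are proved in Appendices B and C.

**Lemma 3.10 (Expansion near the reference row)** *For $K\ge2\log n$, there is $P(y;A)$ with $\|P\|\le e^{O(K)}$ and $|P-\Phi|\le e^{-K}$ whenever $\lambda\le K$.*

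**Lemma 3.11 (Cutoff near the reference row)** *There is an absolute $C_0\ge1$ such that, for $K\ge2\log n$, some $\chi_1(y;A)\in[-1,1]$ with $\|\chi_1\|\le e^{O(K)}$ satisfies $\chi_1\ge1-e^{-K}$ if $\lambda\le K$, and $|\chi_1|\le e^{-K}$ if $\lambda\ge C_0K$.*

**Proof of (4) for $I=[-1,1]$** Let $L=2\log(4n/\varepsilon)$ and $K=C_2L$, where $C_2\ge2C_1$ is a large constant. Take $P$ from Lemma 3.10 with $C_0K$ in place of $K$, so that $\|P\|\le e^{C_3K}$ for an absolute $C_3$. Fix an even integer $r\ge C_3+2$, and put $\chi=\chi_1^r\in[0,1]$ and $Q=\chi P$. Then

$$\|Q\|\le e^{O(K)},\qquad|Q-\chi\Phi|\le e^{-K}\ \text{everywhere},\qquad\chi\ge1-re^{-K}\ \text{if }\lambda\le K.$$

It remains to orient the rows. Sample an odd number $N=O(L)$ of columns $k_l$ independently and uniformly, and let $o_j=\operatorname{sign}\sum_la_{jk_l}y_{k_l}$. Let $A'$ have rows $o_ja_j$, and define

$$F=\mathbb E\Big[Q(y;A')\prod_jo_j\prod_ky_k\Big],\qquad\xi=\mathbb E\,\chi(y;A').$$

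Given the $N$ bits $y_{k_l}$, each $o_j$ is a function of $a_j$. Hence $\|F\|\le2^N\|Q\|=e^{O(L)}$. Since $\mathrm p(A)=\mathrm p(A')\prod_jo_j$, we also have $|F-\xi\,\mathrm p(A)|\le e^{-K}$.

If $|\langle a_j,y\rangle|\ge n/2$, then $o_j=\operatorname{sign}\langle a_j,y\rangle$ except with probability $e^{-N/8}$. In that case $o_ja_j$ differs from $y$ in $\Delta(a_j,y)/2$ places. Any other row differs from $y$ in at most $n\le2\Delta(a_j,y)$ places, whatever its orientation. So $\bar\Delta\le C_1L$ implies

$$\xi\ge1-re^{-K}-ne^{-N/8}\ge1-e^{-L},$$

for $C_2$ and $N/L$ large enough. Proposition 3.9 now gives (4). ∎

### 3.4 The Complex Case

Proposition 3.9 applies to complex entries as well. The new difficulty is that each row must be aligned with $y$ by a phase, to an accuracy of about $\Delta(a_j,y)/n$. Appendix D does this using $O(\log(n/\varepsilon)\log^2n)$ bits of $y$. This gives (4) for $I=\mathbb D$ and completes the proof of Theorem 3.1.

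## 4 Applications

**Permutation-valued functions** Let $\mathcal D\subseteq\mathcal X^m$ be closed under reordering. Let $R$ assign to each list in $\mathcal D$ an order, possibly partial, on its documents, in a way that commutes with reordering. A real scorer $F$ *realizes $R$ with margin $\delta$* if $F_i(\mathbf x)\ge F_j(\mathbf x)+\delta$ whenever $R(\mathbf x)$ puts $i$ above $j$.

**Corollary 4.1 (Exact rankings)** *Suppose a product scorer over $[-1,1]$, of size $T$ and weight at most $W\ge1$, realizes $R$ with margin $\delta\in(0,1]$. Then a product scorer in exchangeable form realizes $R$ with margin $\delta/2$. It has size at most $T(mW/\delta)^{O(1)}$ and weight at most $(mW/\delta)^{O(1)}$.*

**Proof** Every reordered copy of the scorer realizes $R$ with margin $\delta$, so its shuffle average does too. Apply Theorem 3.2 with $\varepsilon=\delta/4$. ∎

**Tree ensembles** Let $F_i$ be a sum of decision trees in which each split reads $\mathbf x_i$ and at most one other position. Each leaf indicator is a product of $0/1$ factors. Suppose that for every $i$ the absolute leaf values sum to at most $W\ge1$. Then $\bar F$ has a uniform $\varepsilon$-approximation of the form (1), with factors in $[0,1]$ and weight $(W/\varepsilon)^{O(1)}$. This weight depends on neither the depth of the trees nor the list length.

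**Shallow networks** Consider

$$F_i(\mathbf x)=\sum_{t\le T}c_{it}\,\varphi\Big(\sum_{j\ne i}\phi_{itj}(\mathbf x_i,\mathbf x_j)\Big),$$

where $\varphi$ is $1$-Lipschitz, $|\varphi(0)|\le1$, $|\phi_{itj}|\le B$, $\sum_t|c_{it}|\le W$, and $B,W\ge1$.

**Corollary 4.2 (Averaged networks)** *For $0<\varepsilon\le1/2$, the shuffle average $\bar F$ is uniformly within $\varepsilon$ of a function of the form (1) with real factors and at most $T(mBW/\varepsilon)^{O(\log^2m)}$ terms.*

**Proof** Extend $\varphi$ from $[-nB,nB]$ to a periodic Lipschitz function. By Jackson's theorem it is within $\varepsilon/2W$ of a trigonometric polynomial of degree $O(nBW/\varepsilon)$, whose coefficients are $O(nB)$. This replaces $F$ by a product scorer over $\mathbb D$, to which Theorem 3.2 applies.

To make the factors real, write each as $g'+\mathrm ig''$. The product $\prod_j(g'_j+zg''_j)$ is a polynomial in $z$ of degree at most $n$, so its value at $z=\mathrm i$ is a fixed linear combination of its values at $m$ real points. Finally take real parts. ∎

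**Exchangeable laws** Let $X$ and $X'$ be exchangeable random vectors of length $n\ge2$. Suppose that $|\mathbb E\prod_jg(X_j)-\mathbb E\prod_jg(X_j')|\le\delta$ for every measurable $g$ with values in $[0,1]$. The probability of a rectangle $S_1\times\dots\times S_n$ is $\mathbb E\,\mathrm p([\mathbb 1_{S_k}(X_j)]_{j,k})$. By Theorem 3.1, the two laws differ on every rectangle by at most $2\varepsilon+\varepsilon^{-C}\delta$. Optimizing gives $3\delta^{1/(C+1)}$, independently of $n$ and of the underlying space.

## A Prior Work on Symmetrization

The polarization identity, with independent uniform signs $\sigma_k$, reads

$$\mathrm p(A)=\frac{n^n}{n!}\,\mathbb E_\sigma\Big[\prod_k\sigma_k\prod_j\Big(\frac1n\sum_k\sigma_ka_{jk}\Big)\Big].$$

It has $2^{n-1}$ distinct terms and weight about $e^n$. Subexponential polarization constants are known for complex spaces of fixed dimension [13], but here the dimension grows with $n$. Our functions $\gamma_t$ are also nonlinear in the row.

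Comon et al. [12] ask how the rank of a symmetric tensor compares with its symmetric rank. Theorem 3.2 answers an approximate version of that question for bounded factors and coefficients. It says nothing about exact ranks.

Bobkov [5] and Roos [6] approximate the normalized permanent of a bounded $N\times k$ matrix by the product of its column means, with error $O(k/N)$. This gives no approximation for square matrices. Yarotsky [14] avoids the sum over permutations with networks that apply a further nonlinear layer after pooling. The form (1) has no such layer.

Several of our tools are borrowed. Color coding is from [15], and parity hashes for Hamming distance are from [16]. Truncating a product of geometrically decaying series by total degree follows Sherstov [17]. Taylor expansion of the permanent about the all-ones matrix appears in [18]. The alignment in Appendix D is a form of phase estimation [19]. The sampling step after (4) is Maurey's argument.

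## B Proof of Lemma 3.10

By Lemma 3.8 with $u=2E$, it suffices to approximate each $M_d(E)$ with $1\le d\le\min(n,24K)$. We need error $e^{-C'K}$ on the set $\lambda\le K$ and weight $e^{O(K)}$, where $C'$ is a sufficiently large absolute constant. We use the coloring of (6).

**An unbiased estimator.** A change of variables gives, for $D\ge0$,

$$D=c_0\int_0^\infty(1-e^{-tD})^4\,\frac{dt}{t^2},\tag{9}$$

where $c_0$ is absolute. For each color $i$ and each $s\in\mathbb Z$, independently draw $U$ uniform in $[0,1]$ and a hash of rate $t=e^{-s-U}$. Put

$$Y_{i,s}=\frac{16c_0d}{nt}\,\#\{j\in\mathcal R_i:E_j\cap\mathcal C_i\text{ is flagged}\}.$$

Given the column colors and the hash, this is a $4$-bit statistic. By (9), $V_i=\sum_s\mathbb E[Y_{i,s}\mid\text{colors}]$.

Let $S\ge2\log n$ be an integer. For integers $1\le D\le n$, the scales $|s|>S$ contribute a fraction $O(e^{-S})$ of (9). Omitting them changes $M_d(E)\le e^{6K}$ by a relative amount $O(de^{-S})$. We may therefore fix $S=O(K)$ and approximate

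$$\eta_d\sum_{\mathbf s\in\{-S,\dots,S\}^d}\mathbb E\prod_iY_{i,s_i}.\tag{10}$$

**Second moments.** Define $\bar Y_{i,s}\ge Y_{i,s}$ by replacing "flagged" with "hit". It is increasing in $(\mathcal R_i,\mathcal C_i)$. Let $v_s=(\mathbb E\bar Y_{i,s}^2)^{1/2}$. We claim that

$$\sum_sv_s=O(1+\lambda/d).\tag{11}$$

Put $\mu_j=1+|E_j|/d\le2n/d$ and $f_s(\mu)=e^s\min(1,e^{-s}\mu)^2$. Let $p_j$ be the probability that $E_j\cap\mathcal C_i$ is hit. The binomial variable $|E_j\cap\mathcal C_i|$ has fourth moment $O(\mu_j^4)$, so $e^s\sqrt{p_j}=O(f_s(\mu_j))$.

Let $h$ be the number of all rows $j$ for which $E_j\cap\mathcal C_i$ is hit. By Minkowski's inequality, $(\mathbb Eh^2)^{1/2}\le\sum_j\sqrt{p_j}$. Given $h$, the number of these rows in $\mathcal R_i$ is $\mathrm{Bin}(h,1/d)$, whose second moment is at most $h^2/d^2+h/d$. Hence

$$v_s=O\Big(\frac{e^s}n\Big)\Big(\sum_j\sqrt{p_j}+\sqrt{d\sum_jp_j}\Big).$$

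Since $\sqrt{d\sum_jp_j}\le d\max_j\sqrt{p_j}+\sum_j\sqrt{p_j}$, we get

$$v_s=O\Big(\frac1n\sum_jf_s(\mu_j)+\frac dnf_s(2n/d)\Big).$$

Summing with $\sum_sf_s(\mu)=O(\mu)$ proves (11).

**Summing over scales.** There are too many sequences $\mathbf s$ in (10) to pay for separately, so we rescale each one. Let $q_i$ be the fraction of the coordinates of $\mathbf s$ that equal $s_i$, and write

$$\prod_iY_{i,s_i}=\Big(\prod_iq_i\Big)\prod_i\frac{Y_{i,s_i}}{q_i}.$$

The sequences with a given empirical distribution have total $\prod_iq_i$ at most $1$, because this total is a probability under that distribution. There are at most $2^{d+2S+1}$ empirical distributions. Hence $\sum_{\mathbf s}\prod_iq_i\le e^{O(K)}$.

Apply Lemma 3.6, with a parameter $K'\ge d$, to the statistics $Y_{i,s_i}/q_i$. To bound the error, average first over the independent hashes, and then use (7) and $1+x^2\le e^x$ for $x\ge0$:

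$$\mathbb E\prod_i\Big(1+\frac{\bar Y_{i,s_i}^2}{q_i^2}\Big)\le\prod_i\Big(1+\frac{v_{s_i}^2}{q_i^2}\Big)\le\exp\Big(\sum_i\frac{v_{s_i}}{q_i}\Big)\le\exp\Big(d\sum_sv_s\Big).$$

By (11), this is $e^{O(d+\lambda)}$. So (10) is approximated with weight $e^{O(K+K')}$, and with error $e^{O(K)-K'}$ when $\lambda\le K$. Take $K'$ to be a large multiple of $K$. ∎

## C Proof of Lemma 3.11

We build a family of tests whose outcomes together estimate $\lambda$. Running all of them would be too expensive. We then show that each expensive test is guarded by a cheaper one, which allows truncation.

**The tests.** Let $B=64$, and let $\ell$ be least with $B^\ell\ge n$, so that $\ell=O(K)$. A *test* is a pair $v=(a,b)$ of integers with $0\le a,b\le\ell$ and $a+b\ge\ell$. Its *value* is $w_v=B^{a+b-\ell}$.

The tests with a given $a-b$ form a *chain*, and there are $2\ell+1$ chains. The first test of a chain has value at most $B$. Every other test has the *parent* $(a-1,b-1)$, of value $w_v/B^2$.

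A *trial* of $v$ draws a hash of rate $B^{-a}$, and selects each row independently with probability $1-\exp(-B^{-b})$. Let $U_v$ be the probability that some selected $E_j$ is hit, and $T_v$ the probability that some selected $E_j$ is flagged. Then $U_v/16\le T_v\le U_v$. Moreover $1-T_v=\mathbb E\exp(-B^{-b}\#\{j:E_j\text{ flagged}\})$, so $\|1-T_v\|\le16$.

Call $v$ *low* if $T_v\le1/64$, and *high* if $U_v\ge1/2$. High tests have $T_v\ge1/32$. We need three facts.

*(i) If $v$ is not low, then its parent, when it has one, is high.* The sets $H_l$ and the selected rows in a trial of the parent are distributed as unions over $B$ independent trials of $v$. So the parent has $1-U\le(1-U_v)^B\le e^{-1}$.

*(ii) The tests that are not low have total value $O(\lambda)$.* For such a test, $1/64<U_v\le B^{-b}\sum_j\min(1,B^{-a}|E_j|)^4$. Therefore

$$w_v\le\frac{64}n\sum_jB^a\min(1,B^{-a}|E_j|)^4.$$

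For fixed $a$ the values grow geometrically in $b$, so their sum is at most twice this bound. Summing over $a$ gives $O(\lambda)$.

*(iii) The high tests have total value at least $(\lambda-B)/B^5-\ell$.* For $0\le a<\ell$, let $n_a=\#\{j:|E_j|\ge B^{a+1}\}$. Then $\lambda\le B+B^2\sum_aB^an_a/n$.

Suppose that $B^an_a\ge B^3n$, which forces $n_a\ge B^4$. Let $b$ be largest with $B^{b+1}\le n_a$. Then $B^{a+b-\ell}\ge B^an_a/(B^3n)\ge1$, so $(a,b)$ is a test. It is high, since $U_{(a,b)}\ge(1-e^{-B})^5$. Thus every $a$ contributes value at least $B^an_a/(B^3n)-1$, which proves (iii).

**An ideal cutoff.** Put $N_v=128^2w_v$ and $\beta_v=\Pr[\mathrm{Bin}(N_v,T_v)\ge3N_v/128]$. Then $\|\beta_v\|\le e^{O(w_v)}$. By Hoeffding's inequality, $\beta_v\le e^{-2w_v}$ for low tests, and $1-\beta_v\le e^{-2w_v}$ for high tests.

Let $Z=\sum_vw_vZ_v$, where the $Z_v$ are independent Bernoulli variables with means $\beta_v$. Since $\sum_ve^{-w_v}\le2\ell+1$, facts (ii) and (iii) give

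$$\mathbb Ee^{Z}\le e^{O(\lambda+\ell)},\qquad\mathbb Ee^{-Z}\le e^{-\lambda/B^5+O(\ell)}.$$

By Markov's inequality, there are an integer $K'=O(K)$ and an absolute $C_0\ge1$ for which $\chi_0=\Pr[Z\le K']$ satisfies

$$\chi_0\ge1-e^{-K}/4\ \text{ if }\lambda\le K,\qquad\chi_0\le e^{-K}/4\ \text{ if }\lambda\ge C_0K.$$

**Reducing the weight.** For complex $z$ with $|z|=1/e$, write

$$\mathbb Ez^Z=\prod_vG_v,\qquad G_v=1-\beta_v+\beta_vz^{w_v},\qquad|G_v|\le1.$$

The product along one chain telescopes to $1+\sum_vD_v$, where $D_v$ is $G_v-1$ times the product of the $G_{v'}$ over the earlier tests $v'$ of the chain. Values grow geometrically along a chain, so $\|D_v\|\le e^{O(w_v)}$. We claim that, on every input,

$$|D_v|\le4e^{-w_v/B^2}.$$

For the first test of a chain this follows from $|D_v|\le2$ and $w_v\le B$. If $v$ is low, then $|G_v-1|\le2e^{-2w_v}$. Otherwise its parent $v'$ is high by (i), so $|G_{v'}|\le2e^{-w_{v'}}=2e^{-w_v/B^2}$. This proves the claim.

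Expand the product of the $2\ell+1$ chains, indexing each term by the values of the tests chosen, with $0$ for the term $1$. Lemma 3.5 approximates $\mathbb Ez^Z$ within $e^{-K-K'}/(4K'+4)$, with weight $e^{O(K)}$.

By Cauchy's formula, $\chi_0$ is the average over $|z|=1/e$ of $\mathbb Ez^Z\sum_{k=0}^{K'}z^{-k}$. Substituting and taking the real part gives a function of weight $e^{O(K)}$ within $e^{-K}/4$ of $\chi_0$. Divide it by $1+e^{-K}/4$ to obtain $\chi_1$. ∎

## D Extension to Complex Factors

We prove (4) for $I=\mathbb D$. Let $L=2\log(4n/\varepsilon)$ and $K=8(C_1L+4)$.

**Aligning the rows.** For an $n$-th root of unity $\alpha$, put $U_j(\alpha)=\sum_k(1-\alpha a_{jk}\bar y_k)$. Its real part is nonnegative, and some $\alpha$ has $|U_j(\alpha)|\le\Delta(a_j,y)+4$.

Consider the rates $t=2^{-s}$ with $0\le s\le\lceil\log_2(n+4)\rceil$. Draw $\tau$ exponential with mean $1$, and then independent Poisson variables $\kappa_k$ with mean $t\tau$. We have

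$$\mathbb E\prod_k(\alpha a_{jk}\bar y_k)^{\kappa_k}=\mathbb Ee^{-t\tau U_j(\alpha)}=\frac1{1+tU_j(\alpha)}.$$

Take $N$ independent draws for each rate, and round each $\prod_ky_k^{\kappa_k}$ to a 64th root of unity. These roundings form a message of $O(N\log n)$ bits. From the message and $a_j$ one can estimate $1/(1+tU_j(\alpha))$ by an empirical mean. Except with probability $O(n^3)e^{-cN}$, where $c>0$ is absolute, all the estimates are accurate within $0.1$. Call this event *success*.

Row $j$ accepts $(t,\alpha)$ if its estimate has modulus at least $0.4$. It chooses an accepted pair $(t_j,\alpha_j)$ with largest rate, or a default pair if there is none. On success, every pair with $t|U_j(\alpha)|\le1$ is accepted, and every accepted pair has $t|U_j(\alpha)|\le4$. Hence

$$|U_j(\alpha_j)|\le4/t_j\le8(\Delta(a_j,y)+4).\tag{12}$$

**Expanding.** Fix the message. Then $\alpha_j$ is a function of $a_j$, and $\Lambda=\frac1n\sum_j4/t_j$ is a statistic. Put $a'_j=\alpha_ja_j$ and $u_{jk}=1-a'_{jk}\bar y_k$, so that $\mathrm p(A)=\mathrm p(\mathbf 1-u)\prod_j\bar\alpha_j\prod_ky_k$. Let $P=\sum_{d\le96K}(-1)^dM_d(u)$. We claim that $\|P\|\le n^{O(K)}$.

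Expanding $M_d(u)$ gives at most $(2n)^d$ terms $\pm\prod_{k\in S}\bar y_k\cdot\mathbb E_\pi\prod_{k\in S}a'_{\pi(k)k}$ with $|S|\le d$. With independent $\zeta_k$ uniform on the unit circle,

$$\mathbb E_\pi\prod_{k\in S}a'_{\pi(k)k}=\frac{n^{2|S|}}{(n)_{|S|}}\,\mathbb E_\zeta\Big[\prod_{k\in S}\bar\zeta_k\prod_j\Big(1+n^{-2}\sum_{k\in S}\zeta_ka'_{jk}\Big)\Big].$$

Each factor has modulus at most $1+1/n$, so the right side has weight at most $e\,n^{2d}$. This proves the claim.

Take $\chi$ from Lemma 3.7 for $\Lambda$ and $K$, with error at most $e^{-L}/(4\|P\|+4)$ and weight $n^{O(K)}$. On success, (12) and Lemma 3.8 give $|\chi P-\chi\,\mathrm p(\mathbf 1-u)|\le e^{-L}/2$, both for $\Lambda\le8K$ and for $\Lambda>8K$. On failure this difference is at most $n^{O(K)}$. Choose $N=O(K\log n)$ so that failure contributes at most $e^{-L}/2$ in expectation and has probability at most $e^{-L}/2$.

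Now let

$$F=\mathbb E\Big[\chi P\prod_j\bar\alpha_j\prod_ky_k\Big],\qquad\xi=\mathbb E\chi.$$

Then $|F-\xi\,\mathrm p(A)|\le e^{-L}$. If $\bar\Delta\le C_1L$, then $\Lambda\le K$ on success, so $\xi\ge1-e^{-L}$. Summing over messages gives $\|F\|\le e^{O(L\log^2n)}$. Proposition 3.9 now yields (4). ∎

## E Proof of Proposition 3.3

Write $W=\sum_t|c_t|$.

**Part 1.** Let the rows be standard basis vectors. Form a matrix indexed by sets $S,S'\subseteq[n]$ of size $\lfloor n/2\rfloor$. Its entry is $\mathrm p(A)$, where the first rows of $A$ list $S$ and the remaining rows list the complement of $S'$. This matrix is a nonzero multiple of the identity, while each product contributes rank at most one.

**Part 2.** Let $y$ be a uniform sign vector. For $1\le s\le S$, put $N=2^s$ and $D=n/2N$, and obtain $y^{(s)}$ by resampling the first $D$ coordinates of $y$. Let $A_{s,r}$ have $r$ rows equal to $y^{(s)}$ and the others equal to $y$. Define the linear functional

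$$\mathcal L(G)=\sum_{s=1}^S\mathbb E\Big[\big(G(A_{s,N})-G(A_{s,2N})\big)\prod_ky_k\Big].$$

The quantity $\theta_r=\mathbb E[\mathrm p(A_{s,r})\prod_ky_k]$ is the probability that a uniform permutation matches none of the $r$ special rows to the first $D$ columns. Thus $\theta_N\ge1/2$ and $\theta_{2N}\le e^{-1/2}\theta_N$, which gives $\mathcal L(\mathrm p)\ge0.19S$.

For a product with factor $\gamma$, put $u=\gamma(y)^N$ and $v=\gamma(y^{(s)})^N$, both in $[0,1]$. The difference at scale $s$ has modulus

$$|\gamma(y)|^{n-2N}\,v\,|u-v|\le v(1-v)+|\gamma(y)|^{n/2}(1-u)\le v-v^2+2N/n.$$

Each $y^{(s)}$ is uniform, so $\sum_s\mathbb E(v-v^2)$ telescopes and is at most $1$. Also $\sum_s2N/n\le1$. Hence $|\mathcal L|\le2$ on every product. It follows that $2W\ge(0.19-2\varepsilon)S$, and so $W\ge S/25$.

**Part 3.** Fix $d\ge1$ and suppose $W\le2^d$. Take an even number $r$ of all-ones rows, and let the other rows vanish in the first $d$ columns and equal $1$ elsewhere. Then $\mathrm p(A)=(r)_d/(n)_d$, which is within $d^2/n$ of $s^d$ for $s=r/n$.

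For $0<r<n$, the expansion equals $f(s)=\sum_tc_tu_t^sv_t^{1-s}$ with $u_t,v_t\in(0,1]$, after dropping the terms that vanish. This function is entire and bounded by $W$ on the strip $0\le\operatorname{Re}s\le1$. In particular $|f'|\le4W$ on $[1/4,3/4]$. So for $n$ large in terms of $d$ and $\varepsilon$, we have $|f(s)-s^d|\le2\varepsilon$ on that whole segment.

On the rectangle $0\le\operatorname{Re}s\le1$, $|\operatorname{Im}s|\le4$, we have $|f(s)-s^d|\le7^d$. At $s=1/2+3\mathrm i$, we have $|f(s)-s^d|\ge3^d-2^d\ge1$. The two-constants theorem gives $1\le(2\varepsilon)^\omega7^d$, where $\omega>0$ is the harmonic measure of the segment at this point. Choose the largest $d$ that violates this inequality. Then $W>2^d\ge\varepsilon^{-c}$ for small $\varepsilon$. ∎

## F Directions for Future Work

We have not obtained a polynomial bound for complex factors. Such a bound would make Corollary 4.2 polynomial, and the obstacle is the cost of aligning phases at all scales simultaneously.

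For signed factors at constant accuracy, the optimal weight is at most $n^{O(1)}$, and is at least of order $\log n$ when $n$ is a power of two. We do not know its true order. Our constants are also large, and the theorems concern representation and do not provide a learning algorithm.

Finally, Corollary 4.1 needs a margin and a bound on the weight. It remains open whether an exchangeable ranking that is realized by few position-dependent terms, with no such bounds, is always realized by polynomially many exchangeable ones.
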